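# A Two-Probe Proof That Interaction Helps to Identify Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be identified by giving it inputs and reading its outputs. How much is gained by choosing each input after seeing the earlier outputs? Herrmann, Faccio and Schmidhuber use a family of formal languages to show that the gain can be exponential. The textbook argument for the same fact uses binary search. We prove it using only constant functions and copies of them with one value changed. An interactive Interrogator evaluates $f(f(0))$, which takes two probes, while a non-interactive one needs as many probes as there are constants. We also give a short proof for the original languages, and determine their exact non-interactive cost.

## 1 Introduction

Probing represents a neural network by its responses to chosen inputs (Schmidhuber, 2015; Harb et al., 2020). The inputs may be fixed in advance or chosen during the interaction. To compare the two options, Herrmann et al. (2024) study an *Interrogator* that must recognize a black-box function from a known finite set. Their main theorem, the last proposition of their Section 3.1, says that on some sets interaction reduces the number of probes exponentially. Its proof builds next-token predictors for context-sensitive languages, generates a word autoregressively, and sums prefix counts to obtain a lower bound.

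This paper proves the theorem in the same model, with a larger gap, and without languages, search or induction. No proof below relies on an outside result.

**The paper makes three contributions:**

1. We prove the main theorem with a gap of $2$ versus $n$ probes, for arbitrary $n$ (Proposition 2).
2. We reprove it for the original languages, replacing the prefix counts by the fact that the languages are disjoint (Proposition 3).
3. We compute the exact non-interactive cost for these languages, which corrects a count in the original proof (Proposition 4).

The first item is a complete proof of the theorem by itself. The other two show that nothing is lost for the languages that motivated it.

## 2 Related Work

Identifying a function from its values is known as exact learning from membership or substitution queries (Angluin, 1988), and is surveyed by Bshouty (2017). The general bound of $|D|-1$ fixed probes for a set $D$ is, for binary outputs, a form of the theorem of Bondy (1972). Sarangi et al. (2026) study identification of continuously parametrized networks from fixed probes.

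The exponential advantage of interaction is folklore in learning theory. The simplest earlier proof for identification that we know uses $2^k$ threshold functions on a line (see, e.g., Dasgupta, 2004). Binary search takes $k$ probes. A fixed set needs $2^k-1$, because neighboring thresholds differ at a single input. We use this lower-bound idea unchanged.

Letting one answer name the next query is also an old idea. It underlies the address function (see Buhrman and de Wolf, 2002) and pointer following (Papadimitriou and Sipser, 1982; Canonne and Gur, 2017), where the task is to compute a property of the black box. Harrow et al. (2010) distinguish two quantum channels perfectly with two adaptive uses, although no finite number of non-adaptive uses suffices. Linden and de Wolf (2025) identify a quantum phase by first locating a pair of candidates and then resolving that pair. Our example is an elementary instance of this pattern, and we do not claim the pattern as new. Setting one value of a function to zero appears in the worst-case example of Herrmann et al. (2024), who apply it to the identity function.

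We are not aware of earlier versions of the lower-bound proof of Proposition 3 or of the formula in Proposition 4.

## 3 Interactive and Non-Interactive Probing

Let $\mathbb N=\{0,1,2,\dots\}$, and let $D$ be a nonempty finite set of distinct total computable functions $\mathbb N\to\mathbb N$. An Interrogator is a Turing machine that knows $D$ and must name an unknown $f\in D$. In one *probe*, or interaction, it submits an input $x$ and receives $f(x)$. Its cost is the largest number of probes it makes for any $f\in D$.

An *interactive* Interrogator may choose each input using the earlier outputs. A *non-interactive* one submits the same set $Q$ of inputs for every $f$. It can succeed exactly when $Q$ *separates* $D$, meaning that no two members of $D$ agree on all of $Q$.

Propositions 1–3 are proved in Appendix A, independently of each other.

### 3.1 Theoretical Aspects of Interaction

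For completeness, we first record the two worst-case statements of Herrmann et al. Their proofs are standard.

**Proposition 1.** *Every set $D$ is separated by at most $|D|-1$ inputs. There are sets $D$ of every size on which even an interactive Interrogator needs $|D|-1$ probes.*

So interaction does not help on every set. How much can it help on a well-chosen one? The main theorem answers this.

**Proposition 2.** *For every $n\ge1$, there is a set of $2n$ functions on which two probes suffice for an interactive Interrogator, while every non-interactive Interrogator needs at least $n$.*

For $n=2^k$ with $k\ge 2$, the interactive cost is at most $k$ and the non-interactive cost is at least $2^k$. This is the exponential separation. Since the interactive cost stays at two, more is true: no function of the interactive cost bounds the non-interactive cost.

### 3.2 Formal Languages

We now turn to the family of Herrmann et al. Fix $k,M\ge2$ and tokens $a_1,\dots,a_k$. For $m=(m_2,\dots,m_k)\in\{1,\dots,M\}^{k-1}$, define

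$$L_m=\{a_1^n a_2^{n+m_2}\cdots a_k^{n+m_k}\mid n\in\mathbb N\},$$

$$g_m(x)=\{\text{tokens } a\mid xa\text{ is a prefix of a word of }L_m\}.$$

The empty set corresponds to their output $\epsilon$, which is returned on invalid prefixes and on completed words. With strings and token sets coded as numbers, the $g_m$ form a set $D_L$ of $M^{k-1}$ total computable functions.

**Proposition 3.** *On $D_L$, an interactive Interrogator needs at most $(M-1)(k-1)$ probes, while every non-interactive Interrogator needs at least $(M-1)M^{k-2}$.*

The lower bound is at least $|D_L|/2$. This recovers the original rates, $O(Mk)$ against $\Omega(M^{k-1})$.

## 4 Discussion

Table 1 compares the proofs of the main theorem.

*Table 1: Four ways to separate interactive from non-interactive identification.*

| Proof | Interactive strategy | Non-interactive lower bound | Probes |
|---|---|---|---|
| Herrmann et al. | Generate a word | Count prefixes and sum over levels | $O(Mk)$ vs. $\Omega(M^{k-1})$ |
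| Proposition 3 | Read the exponents in order | The languages are disjoint | $O(Mk)$ vs. $\Omega(M^{k-1})$ |
| Thresholds | Binary search | Pairs differ at one input | $k$ vs. $2^k-1$ |
| **Proposition 2** | **Evaluate $f(f(0))$** | **Pairs differ at one input** | **$2$ vs. $2^k$** |

The threshold proof is already short, so the room for simplification is small. It still needs an iterative algorithm, an invariant on the interval of remaining candidates, and a count of the halvings. Proposition 2 removes all three and keeps the one-sentence lower bound. This is possible because the model allows outputs in $\mathbb N$. If outputs were restricted to bits, $\log_2|D|$ probes would be unavoidable, and thresholds would be optimal.

The example is nearly extremal in two respects. First, an Interrogator with one probe is non-interactive, so two is the least cost at which a gap can occur. Second, suppose two interactive probes suffice for a set $D$. Take the first probe, together with the second probe for each first output shared by at least two functions. These at most $1+|D|/2$ inputs separate $D$, and our example already requires $|D|/2$.

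For the languages, the original lower-bound argument fixes $n=1$, whereas ours allows arbitrary probes. The original argument also arrives at the count $M^{k-1}-M^2$, which is too large in general. For $M=2$ and $k=6$ it gives $28$, but $24$ fixed probes suffice (Appendix B). The theorem and its order of growth are unaffected.

## 5 Conclusion and Future Work

One adaptive step is enough for an unbounded advantage in identification: the first output names a pair of functions, and also the only input at which they differ. The lower bound for formal languages has the same cause, with disjoint languages in place of distinct inputs. Whether trained probing encoders exploit such pairs is an empirical question that we leave open.

## A Theoretical Results

**Proposition 1.** *Every set $D$ is separated by at most $|D|-1$ inputs. There are sets $D$ of every size on which even an interactive Interrogator needs $|D|-1$ probes.*

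*Proof.* Start with one function and $Q=\emptyset$, and add the other functions one at a time. If $Q$ separates the earlier functions, the new one agrees on $Q$ with at most one of them. In that case, add to $Q$ an input at which these two differ, found by trying $0,1,2,\dots$ in turn. At most $|D|-1$ inputs are added.

For the second claim, take the indicator functions of $\{1\},\dots,\{n\}$. An output $0$ rules out at most one of them, so at least two remain after fewer than $n-1$ such outputs. ∎

**Proposition 2 (main theorem).** *For every $n\ge1$, there is a set of $2n$ functions on which two probes suffice for an interactive Interrogator, while every non-interactive Interrogator needs at least $n$.*

*Proof.* For $i=1,\dots,n$, take the constant function $c_i(x)=i$, and the function $d_i$ that equals $c_i$ except that $d_i(i)=0$.

An interactive Interrogator reads $i=f(0)$ and then $f(i)$, which is $i$ if $f=c_i$ and $0$ if $f=d_i$.

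A non-interactive Interrogator must probe every $i\in\{1,\dots,n\}$, because $c_i$ and $d_i$ differ nowhere else. ∎

**Proposition 3.** *On $D_L$, an interactive Interrogator needs at most $(M-1)(k-1)$ probes, while every non-interactive Interrogator needs at least $(M-1)M^{k-2}$.*

*Proof.* The interactive Interrogator finds $m_2,\dots,m_k$ in order. Knowing the entries before $m_j$, it probes

$$a_1a_2^{1+m_2}\cdots a_{j-1}^{1+m_{j-1}}a_j^{1+r}\qquad\text{for } r=1,\dots,M-1.$$

Each probe begins with $a_1a_2$, so only the word of $L_m$ with $n=1$ can extend it. The output therefore contains $a_j$ exactly when $r<m_j$, and these $M-1$ outputs determine $m_j$.

For the lower bound, let $m_k<M$, and obtain $m'$ from $m$ by adding one to the last entry. The words of $L_{m'}$ are those of $L_m$ with $a_k$ appended. The only prefixes gained are these longer words themselves, so $g_m$ and $g_{m'}$ agree outside $L_m$. A separating set must therefore meet each of the $(M-1)M^{k-2}$ languages $L_m$ with $m_k<M$. These languages are disjoint, since the token counts of a word determine $m$. ∎

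## B Additional Results

This appendix justifies the correction in Section 4. Neither proof of the main theorem uses it.

**Proposition 4.** *The smallest set that separates $D_L$ has exactly $(M-1)M^{k-2}+\lfloor M^{k-2}/2\rfloor$ elements.*

*Proof.* Let $w_m$ be the word of $L_m$ with $n=1$. Let $T=\{m\mid m_k=1\}$, so that $|T|=M^{k-2}$. We identify $m$ with $g_m$ when speaking of separation.

In all the languages, a word starts with $a_1$ or $a_2$, and $a_j$ can be followed only by $a_j$ or $a_{j+1}$. Hence:

$(*)$ For each string $x$, at most two tokens occur in $\bigcup_m g_m(x)$.

*Upper bound.* Probe the $(M-1)M^{k-2}$ words $w_r$ with $r_k<M$. The output $g_m(w_r)$ is nonempty exactly when $m_j=r_j$ for all $j<k$ and $m_k>r_k$. If $m\in T$, all these outputs are empty. Otherwise there are exactly $m_k-1\ge1$ nonempty outputs, and any probe producing one reveals $m_2,\dots,m_{k-1}$. It remains to separate $T$.

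While at least two elements of $T$ remain, choose two of them, $m$ and $m'$, for which the common prefix $y$ of $w_m$ and $w_{m'}$ is longest. Add $y$ to the probes and remove both elements.

Neither word is a prefix of the other, since each ends at its second $a_k$. Also, $y$ begins with $a_1a_2$, so only words with $n=1$ can extend it. Thus $g_m(y)$ and $g_{m'}(y)$ are different singletons. Every other remaining element has empty output on $y$. Otherwise, by $(*)$, its word would share a longer prefix with $w_m$ or $w_{m'}$. So $y$ separates $m$ and $m'$ from each other and from all other remaining elements. The process separates $T$ with $\lfloor|T|/2\rfloor$ probes.

*Lower bound.* Let $Q$ separate $D_L$. By the proof of Proposition 3, at least $(M-1)M^{k-2}$ elements of $Q$ lie in $\bigcup_r L_r$. Any string in this union begins with $a_1^na_2$ for some $n$ and has at least $n+1$ copies of $a_k$. It is therefore not a proper prefix of a word of $L_m$ with $m\in T$, and all such $g_m$ return the empty set on it. Hence the elements of $Q$ outside the union separate $T$. Let $q$ be their number.

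For a string $v$, let

$$S_v=\{m\in T\mid v\text{ is a prefix of a word of }L_m\}.$$

If $v$ is a power of $a_1$, then $S_v=T$. Otherwise $v$ fixes $n$, and a nonempty $S_v$ has the form

$$\{m\in T\mid m_2=r_2,\ \dots,\ m_{j-1}=r_{j-1},\ m_j\ge r_j\},$$

where $a_j$ is the last token of $v$ and the $r_i$ are integers. Two such sets that intersect are nested. Indeed, if their indices $j$ differ, the set with the larger index lies inside the other. If the indices agree, the set with the larger $r_j$ does.

The output $g_m(x)$ records which of the sets $S_{xa}$ contain $m$. By $(*)$, the $q$ probes involve at most $2q$ nonempty sets. As these are pairwise nested or disjoint, all $q$ outputs are determined by the smallest of them that contains $m$, or by the fact that none does. Separating $T$ thus requires $|T|\le2q+1$, that is, $q\ge\lfloor|T|/2\rfloor$. ∎
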